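# Almost All Pattern Languages Are Learnable in Polynomial Expected Total Time: An Average-Case and Smoothed Analysis for the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

A *pattern* is a non-empty string of constants from a finite alphabet $\mathcal A$ and of variables. Its language consists of the strings obtained by replacing the variables with non-empty strings over $\mathcal A$. Under the uniform distribution on substitutions, Lange and Wiehagen's algorithm needs at least $2^k$ examples on average to learn a pattern with $k$ variables.

We show that this exponential cost can be avoided for almost all targets. For every fixed alphabet with at least two letters and every fixed $a\ge1$, we construct a learner that identifies all pattern languages in the limit. Its expected total learning time under the uniform distribution is polynomial in the pattern length $n$ in the following cases:

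1. for all but a fraction $n^{-a}$ of the strings of length $n$ over $\mathcal A$ and $k$ given variables, for every $k\le n$;
2. for all but a fraction $O(n^{-a})$ of the pattern languages whose pattern has length $n$;
3. with probability at least $1-n^{-a}$, for an arbitrary $k$-variable pattern in which each symbol is redrawn at random with probability $\sigma$, provided $\sigma^2n\ge C_0k\log n$ for a suitable constant $C_0$.

The degree of the polynomial is large, but it depends neither on $k$ nor on $\sigma$.

## 1. Introduction

This paper is concerned with the time needed to identify a pattern language from random positive examples. Angluin [1] introduced these languages and proved them learnable in Gold's [6] model. Lange and Wiehagen [10] gave a learner with polynomial update time, which we call the *LWA*. Since fast updates say nothing about the moment of convergence, Zeugmann [17] analyzed the *total learning time* of the *LWA*. For a pattern $\pi$ with $k$ variables and the uniform distribution, he bounded its expectation by $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$. He pointed out that this soon becomes impractical as $k$ grows, and he asked for a comparison with other algorithms.

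Subsequently, Rossmanith and Zeugmann [14] made the bound linear in the expected example length and extended it to many distributions. The exponential factor remained, and for the *LWA* it is unavoidable. The algorithm must wait for an example in which every variable is replaced by one letter, and this event has probability $2^{-k}$.

The polynomial bounds known to us restrict either the number of variables or their repetition. Reischuk and Zeugmann [13] learn one-variable patterns in linear expected time. Kearns and Pitt [9] treat every fixed $k$ in a variant of the PAC model, using unions of patterns as hypotheses. Case *et al.* [3] allow many variables in a subclass of the erasing regular patterns, where no variable is repeated. We know of no polynomial bound that covers typical patterns with many repeated variables.

A related problem is trace reconstruction, where a string is to be recovered from copies damaged by random deletions. In the worst case, quasipolynomially many copies suffice [2], and a recent preprint shows that polynomially many do not [12]. Polynomial algorithms exist for random strings at small deletion rates [7] and for randomly perturbed strings [4]. These results assume independent noise at different positions. In a pattern, one random value is copied to many unknown places, and there may be hardly any constants.

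We give one learner whose expected total learning time under the uniform distribution is polynomial for almost all patterns of length $n$ over $k$ variables, for every $k\le n$ and every fixed alphabet (Theorem 10). It follows that almost all pattern languages are learned in polynomial time (Corollary 11). We also give a smoothed analysis in the sense of Spielman and Teng [15], with the analogue of the perturbation used in [4]. If $k$ is at most a small multiple of $n/\log n$, then redrawing about $\sqrt{kn\log n}$ random symbols of *any* pattern yields, with high probability, a target that is learned in polynomial time (Theorem 6). We do not obtain a polynomial bound for every pattern.

Our learner looks for examples in which a constant number of variables have values of logarithmic length. Such examples have inverse polynomial probability, and the long values reveal where their variables occur. When variables are repeated only a few times, we use the long values to cut short pieces out of the examples and apply the *LWA* to these pieces. Long recognizable substitutions are a standard device in the theory of pattern inclusion (cf. [8]), and alignment at recognizable substrings is used in trace reconstruction (cf. [7]). The work here lies in recognizing genuine values, deciding which variable they belong to, and finding their exact ends.

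## 2. Preliminaries

Fix an alphabet $\mathcal A$ of size $q\ge2$ and an integer $a\ge1$. All constants may depend on $q$ and $a$, and on nothing else. Logarithms are binary. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

Let $\Sigma_k=\mathcal A\cup\{x_0,\dots,x_{k-1}\}$. A pattern is a non-empty string over some $\Sigma_k$. We write $n$ for the length of the target $\pi$, $\pi(i)$ for its $i$th symbol, and $\#_x(\pi)$ for the number of occurrences of $x$. Two patterns generate the same language iff they differ by a renaming of variables [1]. Hypotheses are output in canonical form, with the variables numbered by first occurrence. *PAT* denotes the class of all pattern languages.

A *substitution* $h$ assigns a *value* $h(x)\in\mathcal A^+$ to every variable and fixes the constants. Each occurrence of $x$ produces a *copy* of $h(x)$ in the *example* $h(\pi)$. Under the *uniform distribution* [17], the values are independent and $\Pr(h(x)=v)=(2q)^{-|v|}$. Thus $\Pr(|h(x)|=j)=2^{-j}$, and given the lengths, all letters of the values are independent and uniform. A *random text* is a sequence of independent examples drawn in this way.

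An inductive inference machine (IIM) outputs a hypothesis after each example. It *learns PAT in the limit* if, on every enumeration of every pattern language, its hypotheses converge to the correct pattern [6]. Its *total learning time* $TT$ is the time spent up to and including the first stage after which the hypothesis never changes [5, 17].

**DEFINITION 1**

*Let $\rho\in\Sigma_k^n$ and $0<\sigma\le1$. The $\sigma$-perturbation of $\rho$ is obtained by redrawing each symbol, independently with probability $\sigma$, uniformly from $\Sigma_k$.*

For $\sigma=1$ this is a uniformly random element of $\Sigma_k^n$. We need the following convergence criterion (cf. [17], Theorem 2, Lemma 4 and the proof of Lemma 12). A substitution is *shortest* if all its values have length one.

**LEMMA 1**

*The LWA learns PAT in the limit with polynomial update time. It outputs $\pi$ on any list of examples of $\pi$ that includes shortest substitutions under which every variable takes at least two values and any two variables differ at least once.*

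Next, we make precise when a substring reveals a variable. Only variables occurring in $\pi$ are considered here.

**DEFINITION 2**

*A tag of $x$ is a substring of $h(x)$ that has exactly $\#_x(\pi)$ occurrences in $h(\pi)$. The substitution $h$, or its example,*

1. *is $\ell$-clean if every substring of length $\ell$ of every value $h(x)$ is a tag of $x$;*
2. *is tame if all values have length at most $\log^2n$;*
3. *has $j$ pieces of length $L$ if $\sum_x\lfloor |h(x)|/L\rfloor\ge j$.*

A tag of $x$ occurs once in each copy of $h(x)$ and nowhere else. In an $\ell$-clean example, longer substrings of values are tags too. If $j$ different substrings of values have length $L$, and all their occurrences are pairwise disjoint, then $h$ has $j$ pieces of length $L$.

**LEMMA 2**

*Let $n$ be large. The probability that $h$ is not tame is negligible. The probability that $h$ is tame, has $j$ pieces of length $L$, and is not $\ell$-clean is at most*

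$$(2n2^{-L})^j\,n^4\,2^{-\ell/2}.$$

*Proof*

The first assertion is a union bound. Since $\Pr(|h(x)|\ge iL)\le(2\cdot2^{-L})^i$, summing over multisets of $j$ variables bounds the probability of $j$ pieces by $(2n2^{-L})^j$.

Now fix tame lengths, so that $|h(\pi)|\le n^2$. Each position of $h(\pi)$ has a *source*, which is a constant or a pair $(x,r)$ standing for the $r$th letter of $h(x)$. Consider an interval of length $\ell$ inside a copy of $h(x)$, and a second interval of length $\ell$ that does not lie at the same offset in any copy of $h(x)$. Corresponding positions of the two intervals have different sources. Join these sources by edges.

Suppose a component of this graph contains $r$ of the $\ell$ distinct sources of the first interval. It contains a constant or at least $\max\{r,2\}$ independent letters. Hence all its letters agree with probability at most $q^{-r/2}$. The two intervals therefore carry the same string with probability at most $2^{-\ell/2}$. There are at most $n^4$ pairs of intervals. □

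Finally, we recall three standard tools.

- A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- If each of $N$ independent arguments can change a function by at most $D$, then a deviation from the mean by $s$ in a given direction has probability at most $e^{-2s^2/(ND^2)}$ (bounded differences [11]).
- If every set $U$ of left vertices of a bipartite graph has at least $|U|-a$ neighbors, then some matching covers all but $a$ left vertices (the defect form of Hall's theorem).

Section 3 describes the learner and reduces its total learning time to the success probability of two procedures. Section 4 estimates that probability.

## 3. The Learning Algorithm

Both procedures receive a list of examples and an estimate $\nu\ge2$ of $n$. They use constants $C_1$ and $C_2$ that are fixed in Section 4. A procedure fails if its data are inconsistent, so that a step cannot be carried out. Both run in time polynomial in the length of their input.

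### 3.1. FREQUENTLY REPEATED VARIABLES

Put $\ell=\lceil20\log\nu\rceil$, $\lambda=2\ell-1$, and $S_F=\nu2^{3\lambda}$. A string $v$ of length $\lambda$ is an *$m$-marker* of an example if it has $m$ pairwise disjoint occurrences there, and its prefix and suffix of length $\ell$ each occur exactly as often as $v$.

Procedure $F$ reads $S_F$ examples and computes the length $p$ of their longest common prefix. It then performs the following round for $m=\nu,\nu-1,\dots,\lceil C_1\log\nu\rceil$. It stops at the first output and fails if there is none.

1. Keep the examples that have exactly three $m$-markers, all of whose occurrences are pairwise disjoint, and in which one marker $v_0$ starts at position $p+1$.
2. Give $v_0$ a reserved name. Name each other marker $v$ by the binary string that lists the occurrences of $v_0$ and $v$ from left to right. End the round if no example is kept or if two markers of one example get the same name.
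3. Regard the names as variables, and order all their occurrences as seen in the kept examples. For every two consecutive occurrences, collect the strings seen between them. Do the same before the first and after the last occurrence.
4. If each collection consists of one string, insert these strings as constants and output the resulting pattern.

### 3.2. RARELY REPEATED VARIABLES

If a variable has only a few occurrences, the letters following its copies may agree by chance. The end of its value is then uncertain. We shall certify it by means of a second long value that begins there.

**DEFINITION 3**

*Let $c=4a+900$ and $d=2a+5$. An anchor is a variable with at least $c$ occurrences. An anchor $y\ne x$ is a right helper of the anchor $x$ if $xy$ is a substring of $\pi$, and a left helper if $yx$ is. A pillar is an anchor with at least $d$ right helpers and at least $d$ left helpers. The occurrences of pillars divide the rest of $\pi$ into possibly empty segments.*

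Put $u=\lceil(2C_2+c)\log\nu\rceil$, $\Lambda=40u$, and $S_R=2^{8\Lambda+u}$. The *core* of a string of length $\Lambda$ consists of its middle $38u$ letters. A *candidate* of an example is the core of a string of length $\Lambda$ that has $c$ pairwise disjoint occurrences in it.

To form the *hulls* of a candidate, extend all its occurrences simultaneously to the right for as long as they are all followed by the same letter. Then do the same to the left.

Procedure $R$ reads $S_R$ examples and proceeds as follows.

1. Keep the examples that have eight candidates all of whose occurrences are pairwise disjoint.
2. Give two candidates of kept examples the same name if, for every $j\le c$, the starting positions of their $j$th occurrences differ by at most $\nu^{0.6}$. Regard the names as anchors, and order all their occurrences as seen in the kept examples.
3. Declare two occurrences of different anchors adjacent if no kept example shows a gap between their hulls. From this, compute the helpers, pillars and segments.
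4. In a kept example, call the right end of $x$ and the left end of $y$ *certified* if, at some adjacent pair $xy$, the two hulls touch without overlapping. Call a segment *visible* if the ends of the pillars facing it are certified. Its image is the string between their hulls. No condition is imposed at the ends of the example.
5. For every two segments, equal or not, run the *LWA* on the concatenations of their images in the examples where both are visible. If these strings are empty, the result is empty. Assemble and output the pattern determined by these results and by the occurrences of the pillars.

### 3.3. THE INDUCTIVE INFERENCE MACHINE

At stage $t$, the IIM $M$ has seen $t$ examples. Let $\nu$ be their minimum length.

If $t\ge8^\nu$, or if at least $\sqrt t$ examples have length $\nu$, then $M$ outputs the hypothesis of the *LWA*.

Otherwise, $M$ forms $\lfloor\sqrt t\rfloor$ disjoint batches of $\lfloor\sqrt t\rfloor$ examples. On each batch it runs $F$ and, if $F$ fails, $R$. It outputs the most frequent result. If $\nu=1$, if the batches are too small, or if there is no result, it outputs $x_0$.

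Note that $M$ is told neither $n$, $k$ nor $\sigma$.

**DEFINITION 4**

*A pattern $\pi$ of length $n\ge2$ is tractable if, for every integer $\nu\in[n,4n]$, running $F$ and, on failure, $R$ on random examples returns $\pi$ with probability at least $3/4$.*

**THEOREM 3**

*The IIM $M$ learns PAT in the limit. Under the uniform distribution, $E(TT)$ is finite for every target. There is a constant $b$ such that $E(TT)=O(n^b)$ for every target of length $n$ that is tractable or has at most $C_1\log n$ variables.*

*Proof*

The value $\nu$ never increases. Hence $M$ eventually follows the *LWA* on every text, which proves the first assertion.

Let $\pi$ have $k$ variables, let $t\ge16$, and put $s=\lceil\sqrt t\rceil$. We bound four events at stage $t$.

(a) $\nu>4n$. Since $E|h(\pi)|\le2n$, this has probability at most $2^{-t}$.

(b) $n<\nu\le4n$, and at least $s$ examples have length $\nu$. Let $j>n$. In a vector of value lengths giving $|h(\pi)|=j$, decrease the first entry exceeding one by one. This doubles the probability of the vector, and the map is at most $n$-to-one. Thus

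$$\Pr(|h(\pi)|=j)\le n\Pr(|h(\pi)|<j).$$

The first $s$ examples of length at most $j$ therefore all have length $j$ with probability at most $e^{-s/(n+1)}$. So (b) has probability at most $3ne^{-s/(n+1)}$.

(c) The first $s$ shortest substitutions of the text violate the condition of Lemma 1. They are independent and uniform, so this has probability at most $(nq+n^2)q^{-s}$.

(d) $t\ge4^{k+1}$, but fewer than $\sqrt t$ examples are shortest. Their expected number is $t2^{-k}\ge2\sqrt t$, so this has probability at most $e^{-\sqrt t/4}$.

Observe that $t\ge\max\{16,8^\nu\}$ implies $t\ge4^{k+1}$. Outside the events (a)–(d), $M$ is therefore correct whenever it follows the *LWA*, and it does follow the *LWA* if $t\ge4^{k+1}$.

Now let $\pi$ be tractable. The numbers $S_F$ and $S_R$ are polynomially bounded in $\nu$. Once $t$ exceeds a suitable polynomial in $n$, the batches are large enough for every $\nu\le4n$. For each fixed $\nu\in[n,4n]$, a majority of them returns $\pi$, except with probability $e^{-\lfloor\sqrt t\rfloor/8}$. We sum this over $\nu$.

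Consequently, the hypothesis at each stage $t\ge t_0$ is wrong with probability at most $e^{-t^{1/4}}$. Here $t_0$ is finite for every $\pi$, and it is polynomial in $n$ in the two stated cases.

Let $T_t$ be the time spent at stage $t$. It is polynomial in the total length of the first $t$ examples. Value lengths have finite moments of every order, so Minkowski's inequality gives $E(T_t^2)\le(2tn)^{O(1)}$. A stage $t\ge2$ contributes to $TT$ only if some hypothesis from stage $t-1$ onward is wrong. By the Cauchy–Schwarz inequality,

$$E(TT)\le\sum_{t\le t_0}(2tn)^{O(1)}+\sum_{t>t_0}(2tn)^{O(1)}\Big(\sum_{r\ge t-1}e^{-r^{1/4}}\Big)^{1/2}.$$

This is polynomial in $t_0$ and $n$. □

The estimates below hold for all $n$ beyond some constant $n_0$. Choose $K$ such that $E(TT)\le Kn^b$ for the targets covered by the last assertion of Theorem 3 and for the finitely many canonical patterns shorter than $n_0$. From now on we may assume that $n$ is large.

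## 4. Average-Case Analysis

It remains to show that the targets under consideration are tractable with high probability. Throughout this section, $n\le\nu\le4n$.

### 4.1. RESULTS FOR PERTURBED PATTERNS

Call $h$ *$m$-sound* if every $m$-marker of $h(\pi)$ is a substring of the value of a variable of $\pi$. This property persists when $m$ increases.

Call $\pi$ *separated* if the following holds for any three distinct variables $x,y,z$: one of the intervals into which the occurrences of $z$ divide $\pi$ contains different numbers of $x$'s and $y$'s.

**LEMMA 4**

*Let $\pi$ have at least four variables, and suppose that $h$ is $m^*$-sound with probability at least $1-1/(nS_F)$. Then, with probability $1-o(1)$, both of the following hold.*

1. *Every round $m\ge m^*$ of $F$ outputs $\pi$ or ends without output.*
2. *Such a round outputs $\pi$ if $\pi$ is separated and each of its variables occurs at least $m$ times.*

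*Proof*

With probability $1-o(1)$, the sample has the following properties.

(F1) All examples are tame and $m^*$-sound.

(F2) Every example with three pieces of length $\lambda$ is $\ell$-clean.

(F3) For any three variables, any further variable $y$, and any letter $\alpha$, there is an example in which the three values have length $\lambda$, all other values are shorter, and $h(y)=\alpha$.

Indeed, (F1) follows from the hypothesis and Lemma 2. By the same lemma, the probability that a tame example of the sample violates (F2) is at most

$$S_F(2n2^{-\lambda})^3n^42^{-\ell/2}\le8n^7\nu^{-9}=o(1).$$

Each of the at most $qn^4$ requirements in (F3) is met by one example with probability at least $2^{-3\lambda}/(4q)$. The whole sample misses it with probability at most $e^{-\nu/(4q)}$.

Fix $m\ge m^*$, and call a variable *frequent* if it occurs at least $m$ times. In a sound and $\ell$-clean example, the $m$-markers are precisely the substrings of length $\lambda$ of the values of frequent variables.

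A kept example has three pieces of length $\lambda$, so it is clean. Its markers do not overlap. Hence they are the *entire* values of three frequent variables, and they occur only as copies of these values.

Let $z$ be the first variable of $\pi$. By (F3), $p$ is the number of constants preceding it. Thus $v_0=h(z)$ in every kept example. Conversely, if the three variables in (F3) are frequent and include $z$, then the example is kept.

Suppose the round reaches Step 3. Then $z$ and at least two further variables are frequent, and every two further frequent variables appear together with $z$ in a kept example. So the names correspond bijectively to the frequent variables, and their occurrences are ordered correctly.

If a gap between these occurrences contains a variable, apply (F3) to its first variable with two different letters. This puts two different strings into the collection for that gap, and there is no output. If no gap contains a variable, the output is $\pi$. This proves (1).

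Under the assumptions of (2), all variables are frequent and their names are distinct. Hence Step 3 is reached and $\pi$ is output. □

The next lemma is the reason why a small perturbation suffices. If a string often crosses a boundary between symbols, the perturbation is likely to break it at least once.

**LEMMA 5**

*Let $\pi$ be the $\sigma$-perturbation of any $\rho\in\Sigma_k^n$, and let $h$ be an independent random substitution. Then*

$$\Pr_{\pi,h}(h\text{ is not }m\text{-sound})\le2qe^{-k/8}+2q^\lambda e^{-\sigma m/8}.$$

*Proof*

Except with probability $2qe^{-k/8}$, no letter begins more than $3k/4$ of the values $h(x_0),\dots,h(x_{k-1})$, and no letter ends more than $3k/4$ of them. Fix such an $h$, and fix a string $v$ of length $\lambda$.

Reveal $\pi$ from left to right. Call $j\le n$ *critical* if $h(\pi(1)\cdots\pi(j-1))$ ends with a proper prefix of $v$ of length at least $\ell$. A critical index *passes* if $h(\pi(j))$ begins with the letter of $v$ that follows the longest such prefix. Given the past, a critical index fails with probability at least $\sigma/4$. So the probability that there are at least $m/2$ critical indices and that all of them pass is at most $e^{-\sigma m/8}$.

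Now suppose that $v$ is an $m$-marker but not a substring of a value. Then each of $m$ disjoint occurrences of $v$ contains a boundary between the images of two symbols.

*Case 1.* At least $m/2$ of them have a boundary after their $i$th letter for some $i\ge\ell$.

These boundaries give at least $m/2$ critical indices. Every critical index passes, because each occurrence of the prefix of length $\ell$ extends to an occurrence of $v$.

*Case 2.* At least $m/2$ of them have such a boundary with $i<\ell$.

At least $\ell$ letters of $v$ follow each of these boundaries. The same argument applies when $\pi$ is revealed from right to left.

Summing over both cases and all $v$ completes the proof. □

We can now prove the first main result.

**THEOREM 6**

*There is a constant $C_0$ with the following property. Let $\rho\in\Sigma_k^n$ be arbitrary, and let $0<\sigma\le1$ satisfy $\sigma^2n\ge C_0k\log n$. With probability at least $1-n^{-a}$, the $\sigma$-perturbation of $\rho$ is learned by $M$ in expected total time at most $Kn^b$ under the uniform distribution.*

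*Proof*

By Theorem 3 we may assume $k\ge C_1\log n$, and it suffices to prove tractability. Put $m^*=\lceil C_1\sigma^{-1}\log\nu\rceil$.

*Claim 1.* Except with probability $4n^{-a-1}$, the pattern $\pi$ satisfies the soundness hypothesis of Lemma 4 for every $\nu\in[n,4n]$.

Both $q^\lambda$ and $S_F$ are bounded by polynomials in $n$ that do not depend on $C_1$. Fix $C_1$ so large that the bound of Lemma 5, for $m=m^*$, is at most $n^{-a-3}/S_F$. Markov's inequality and a union bound over $\nu$ prove the claim. Note that the assumption on $\sigma^2n$ has not been used.

Let $\mu=\sigma n/(k+q)$. Then $\mu\ge C_0\log n/(2\sigma)$. Each variable is drawn at least $\mu/2$ times, except with probability $e^{-\mu/8}$. If $C_0\ge10C_1$, then $\mu/2\ge m^*$.

*Claim 2.* Any fixed triple $x,y,z$ violates separation with probability $e^{-\Omega(\mu)}$.

Choose $r\ge\mu/5$ disjoint blocks, each of $2\lceil(k+q)/\sigma\rceil$ consecutive positions. Call a block *useful* if a position in its first half is redrawn as $z$ and a position in its second half is redrawn as $x$ or $y$. Blocks are useful independently, each with probability at least $(1-1/e)^2>1/3$. Hence at least $r/6$ are useful, except with probability $e^{-r/24}$.

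In the second half of each useful block, select the first position redrawn as $x$ or $y$. Condition on everything except the choice between $x$ and $y$ at the selected positions. These positions lie in different intervals between occurrences of $z$. Each such interval contains equally many $x$'s and $y$'s with probability at most $1/2$, independently of the others. This proves Claim 2.

There are at most $n^3$ triples. For sufficiently large $C_0$, all hypotheses of Lemma 4(2) therefore hold at $m=m^*$, for every $\nu$, with probability at least $1-n^{-a}$. The number $m^*$ lies in the range tried by $F$. Thus, with probability $1-o(1)$, $F$ outputs $\pi$ in that round or earlier. Hence $\pi$ is tractable. □

### 4.2. RESULTS FOR RANDOM PATTERNS

With $\sigma=1$, Theorem 6 covers random patterns for $k\le n/(C_0\log n)$. For larger $k$, many variables may occur only once or twice, and Procedure $R$ is needed. We first isolate the properties of the target on which it relies. Put $g=\lceil C_2\log n\rceil$.

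**DEFINITION 5**

*A pattern $\pi$ of length $n$ is typical if it has the following properties.*

*(P1) No variable occurs more than $\log^2n$ times.*

*(P2) If $E\subseteq\{1,\dots,n-1\}$ is a union of at most $c$ intervals of length at most $\log^2n$, then the symbols $\pi(i),\pi(i+1)$ with $i\in E$ include at least $|E|-a$ different variables.*

*(P3) For any two different anchors there is a $j\le c$ such that their $j$th occurrences are more than $n^{0.7}$ positions apart.*

*(P4) Any $g$ consecutive positions contain an occurrence of a pillar.*

**LEMMA 7**

*For a suitable constant $C_2$ and all $k$ with $n/(C_0\log n)\le k\le n$, a uniformly random $\pi\in\Sigma_k^n$ is typical with probability at least $1-n^{-a-1+o(1)}$.*

*Proof*

A variable has at most $C_0\log n$ occurrences on average. Hence (P1) fails with probability at most $n(eC_0/\log n)^{\log^2n}$, which is negligible.

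For (P2), let $E$ consist of $r\le c$ maximal intervals. There are at most $(cn\log^2n)^r$ such sets, and each involves $s=|E|+r$ positions. If $E$ violates (P2), at least $r+a+1$ of these positions carry a constant or repeat the symbol at an earlier one. This has probability at most $(s(s+q)/k)^{r+a+1}$. The sum over all $E$ is at most $n^{-a-1+o(1)}$.

A violation of (P3) specifies two variables and $c$ pairs of nearby positions. Its probability is at most

$$k^2n^c(3n^{0.7})^ck^{-2c}\le n^{2-0.3c+o(1)}\le n^{-a-1}.$$

For (P4), fix an interval $I$ of length $g$. Choose intervals $J_1,J_2$ of length $\lfloor n/5\rfloor$ that are disjoint from each other and from $I$. Let $Y$ be the set of variables with at least $c$ occurrences in $J_1$. Since $k\le n$, each variable belongs to $Y$ with probability at least $2\varepsilon$, for a constant $\varepsilon>0$. By bounded differences, $|Y|\ge\varepsilon k$ except with negligible probability.

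Fix such a $Y$. Let $Z$ consist of those $x\in Y$ that have $d$ left and $d$ right helpers from $Y$ within $J_2$. In $J_2$, choose $d$ groups of $\lfloor n/(16d)\rfloor$ triples of consecutive positions, all disjoint.

Fix $x\in Y$ and examine the groups in turn. In each group, look for a triple $yxy'$ with $y,y'\in Y$ different from $x$ and from the helpers found in earlier groups. A given triple has this form with probability at least $\varepsilon^2/(2k)$. Each group therefore succeeds with probability bounded below by a positive constant, whatever happened before. Thus $E|Z|\ge2\varepsilon'k$ for a constant $\varepsilon'>0$.

Changing one symbol of $J_2$ changes $|Z|$ by at most four. Hence $|Z|\ge\varepsilon'k$ except with negligible probability. All members of $Z$ are pillars, and the symbols in $I$ are independent of $Z$. So $I$ avoids $Z$ with probability at most $(1-\varepsilon'/2)^g$. Choose $C_2$ to make this at most $n^{-a-2}$, and sum over $I$. □

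Procedure $R$ waits for eight long values at once. False candidates must therefore be rarer than this event, which is what the next lemma guarantees.

**LEMMA 8**

*Let $\pi$ be typical. The probability that $h$ is tame and some candidate is not a substring of a value is at most $2^{-9\Lambda}$.*

*Proof*

Fix tame lengths. Suppose that a string $v$ of length $\Lambda$ has $c$ disjoint occurrences and that its core is not a substring of a value. Then the image of one symbol contributes at most $\Lambda-u$ letters to any occurrence of $v$.

Select every second one of the $c$ occurrences. Let $I_1,\dots,I_{c/2}$ be the intervals of pattern positions whose images they meet. These intervals are disjoint, since an image meeting two selected occurrences would contain the occurrence between them. Moreover, $2\le|I_j|\le\Lambda\le\log^2n$.

Give $I_j$ exactly $|I_j|-1$ slots, and join each slot to all variables occurring in $I_j$. By (P2), any subfamily of the intervals contains at least as many variables as it has slots, less $a$. Hall's theorem thus matches all but $a$ slots to distinct variables.

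For at least $c/2-a$ intervals, all slots are matched. In such an interval, choose one position for each matched variable. Only one position is left over, and it contributes at most $\Lambda-u$ letters. The chosen positions therefore contribute at least $u$ letters to the occurrence of $v$.

All chosen positions carry different variables. Hence the selected occurrences contain at least

$$(c/2-a)u\ge440u=11\Lambda$$

independent uniform letters. For a given $v$ and given starting positions of the selected occurrences, these letters agree with $v$ with probability at most $q^{-11\Lambda}$. There are $q^\Lambda$ strings $v$ and at most $(n^2)^{c/2}\le2^\Lambda$ choices of starting positions. The total is at most $2^{-9\Lambda}$. □

**LEMMA 9**

*If $\pi$ is typical, then $R$ outputs $\pi$ with probability $1-o(1)$.*

*Proof*

Call an example *steady* if every image $h(\pi(i))$ starts within $n^{0.55}$ of its expected starting position. Call an anchor *sharp* in an example if the copies of its value are neither all followed nor all preceded by the same letter.

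*Claim 1.* With probability $1-o(1)$, the sample has the following properties.

(R1) All examples are tame and steady, and all candidates are substrings of values.

(R2) Every example with eight pieces of length $38u$ is $38u$-clean.

(R3) Choose any set $W$ of eight anchors, at most two segments containing no member of $W$, and prescribed letters for at most two variables of these segments. Then there is an example in which the members of $W$ are sharp and have values of length $\Lambda$, all variables of the segments have values of length one, and the prescription is respected.

The starting position of $h(\pi(i))$ differs from its mean by $\sum_xr_x(|h(x)|-2)$, where $0\le r_x\le\log^2n$ and $\sum_xr_x\le n$. For $|\theta|\le1/4$ we have $E(e^{\theta(|h(x)|-2)})\le e^{O(\theta^2)}$. The exponential moments of the sum at $\pm1/(\sqrt n\log n)$ are therefore bounded. A deviation of $n^{0.55}$ has probability $O(e^{-n^{0.05}/\log n})$, which is negligible. Since $S_R2^{-9\Lambda}=o(1)$, Lemmas 2 and 8 now give (R1).

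By Lemma 2, the probability that a tame example of the sample violates (R2) is at most

$$2^{321u}(2n2^{-38u})^8n^42^{-19u}=256n^{12}2^{-2u}=o(1).$$

For (R3), note that segments are shorter than $g$. The required lengths and letters thus have probability at least $2^{-8\Lambda-2g}q^{-2}$. Condition on them.

Applying (P2) to the first $c-1$ occurrences of an anchor shows that at least $c-a-2$ different other variables directly follow it. At least $c-a-4$ of these still have independent uniform first letters. The same holds on the left, with last letters. Hence all eight anchors are sharp with probability at least $1-16\cdot2^{-(c-a-5)}\ge1/2$.

Since $u\ge2g+\log n$, the sample misses a given requirement with probability at most $e^{-n/(2q^2)}$. There are only $n^{O(1)}$ requirements. This proves Claim 1.

Assume (R1)–(R3) from now on. Every kept example is $38u$-clean, so each of its candidates is a tag of an anchor. Conversely, every example supplied by (R3) is clean and is kept, and the cores of its eight long values are candidates.

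By (P1) and (P4), there are more than eight pillars. Pillars occur in no segment, so a set of fewer than eight anchors can always be padded with pillars when (R3) is applied.

*Claim 2.* Steps 2 and 3 determine the anchors, the order of their occurrences, and their adjacencies correctly.

For two tags of the same anchor, corresponding starting positions differ by at most $2n^{0.55}+\log^2n\le\nu^{0.6}$. For different anchors, (P3) gives a $j\le c$ for which the difference is at least $n^{0.7}-2n^{0.55}-\log^2n>\nu^{0.6}$. Thus the names are correct. By (R3), any two anchors appear together, so the order is correct as well.

Each hull of a tag contains the corresponding copy of the value, and equals it if the anchor is sharp. Adjacent occurrences therefore never show a gap. Non-adjacent occurrences show a gap in an example where both anchors are sharp. This proves Claim 2.

At an adjacent pair $xy$, the first hull ends at or after the true boundary, and the second begins at or before it. If they touch without overlapping, both ends are exact. All hulls of an anchor extend equally far beyond their copies, so these ends are then exact at every occurrence. Consequently, Step 4 returns only true images of segments.

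*Claim 3.* A segment contains at most $a+2$ right helpers, and at most $a+2$ left helpers, of any pillar $x$.

Suppose that a segment of length $s$ contains $a+3$ right helpers $y$ of $x$. Let $E$ index the $s-1$ adjacent pairs inside the segment together with one pair $xy$ for each of these helpers. The latter pairs are not inside the segment, because $x$ is a pillar. So $|E|=s+a+2$, whereas the pairs involve at most $s+1$ variables. This contradicts (P2). The argument for left helpers is the same.

Finally, fix two segments $\tau,\tau'$. Since $d>2(a+2)$, each of the at most four pillar ends facing them has a helper on that side which occurs in neither segment. Apply (R3) to these pillars and helpers. In the resulting examples both segments are visible, and their images satisfy the condition of Lemma 1. Step 5 therefore obtains $\tau\tau'$ up to renaming.

The case $\tau=\tau'$ gives the length and the constants of each segment. The general case tells which positions of segments carry the same variable. Together with the occurrences of the pillars, this determines $\pi$. □

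The second main result now follows.

**THEOREM 10**

*For all $k\le n$, all but a fraction $n^{-a}$ of the patterns in $\Sigma_k^n$ are learned by $M$ in expected total time at most $Kn^b$ under the uniform distribution.*

*Proof*

If $k\le n/(C_0\log n)$, apply Theorem 6 with $\sigma=1$.

Otherwise, use Lemma 7 and Claim 1 in the proof of Theorem 6, again with $\sigma=1$. Except with probability $n^{-a-1+o(1)}\le n^{-a}$, the pattern is typical and satisfies the soundness hypothesis of Lemma 4 with $m^*=\lceil C_1\log\nu\rceil$, for every $\nu$. A typical pattern has more than four variables. Hence, with probability $1-o(1)$, $F$ outputs $\pi$ or fails, and by Lemma 9, $R$ outputs $\pi$. So $\pi$ is tractable, and Theorem 3 applies. □

Finally, we count every language exactly once. For this purpose we adapt Stam's [16] urn model for random set partitions.

**COROLLARY 11**

*Among the pattern languages whose pattern has length $n$, all but a fraction $O(n^{-a})$ are learned by $M$ in expected total time at most $Kn^b$ under the uniform distribution.*

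*Proof*

Choose $k\ge0$ with probability proportional to $(k+q)^n/k!$. Then draw a uniform element of $\Sigma_k^n$ and put it into canonical form. A given canonical pattern with $j$ variables receives the weight

$$\sum_{k\ge j}\frac{k(k-1)\cdots(k-j+1)}{k!}=e.$$

The resulting language is therefore uniformly distributed.

For $k\ge n/2$, the ratio of the weights of $k+1$ and $k$ is at most $e^2/(k+1)\le1/2$. Thus $k>n$ has probability $O(2^{-n/2})$. For every other $k$, apply Theorem 10. □

## 5. Conclusions and Open Problems

The factor $2^k$ in the analyses of the *LWA* [14, 17] is the waiting time for a shortest example. We have shown that, under the uniform distribution, almost all targets can be learned without this wait. This holds over a binary alphabet and with a linear number of variables. Moreover, when $k=o(n/\log n)$, randomly changing a vanishing fraction of the symbols of any $k$-variable pattern suffices, with high probability, to make it learnable in polynomial time. Shortest substitutions are still used, but only on pieces of logarithmic length, where they occur often enough.

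Several questions remain. First, our results give no polynomial bound for the exceptional patterns. Learning a pattern $x_0\alpha_1x_1\cdots\alpha_rx_r$ with letters $\alpha_i$ is a form of trace reconstruction with insertions. The lower bound for deletions [12] suggests that some exceptions are necessary, although we have not proved this.

Second, Theorem 6 requires $k=O(n/\log n)$. For larger $k$ we have treated only uniformly random patterns, and it would be interesting to obtain a smoothed bound in this range too.

Finally, the degree $b$ is far too large for practical use, and our machine, unlike the *LWA*, stores all examples. We do not know whether an iterative learner, or a polynomial of small degree, can achieve the same result.
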